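# Frequency locking of an infinite oscillator chain by time-shifted white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that reaches a row of oscillators one after another is common to all of them, but only up to a time shift. If the signal is white noise, it has no characteristic frequency to which they could lock. We show that they lock nevertheless. We study an infinite chain of identical phase oscillators with weak linear nearest-neighbor coupling, whose phase sensitivity has a zero, one positive lobe and at most one negative lobe. For every noise strength and every rational $r$, we prove that the mean frequency equals $(q+2\pi r)/\tau$ exactly on a nonempty open set of parameters. Here $\tau$ is the time shift and $q$ is the initial phase lag between neighbors. The resulting winding number forms a devil's staircase. In the locking regions the phases do not diffuse: their deviation from a perfect clock remains bounded in probability at all times and sites. The proof uses no averaging, and it traces the locking to rare stretches of the input that make the chain bistable.

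## Introduction

The entrainment of a rhythm by an external signal is one of the basic phenomena of nonlinear dynamics [1,2]. A periodic force fixes the frequency of an oscillator over whole regions of parameters, the Arnold tongues. Such locking also occurs in extended systems, including charge-density waves [3], Frenkel–Kontorova chains [4] and media under traveling periodic forcing [5]. Noise usually works against it, since phase slips round off the frequency plateaus and restore phase diffusion [6].

Noise that is shared can nevertheless synchronize identical oscillators [7,8]. This aligns their phases without prescribing a frequency. Detuned uncoupled oscillators keep different mean frequencies [9], and common noise prevents exact frequency entrainment even when they are coupled [10]. Bolhasani, Azizi, Valizadeh and Perc [11] introduced a time shift between the inputs of two coupled oscillators. From an averaged equation they found a resonance, with the best synchrony when the shift matches the phase lag preferred by the deterministic dynamics. The shift thus gives white noise a time scale. We ask whether this time scale can impose a frequency, so that the resonance opens into a true Arnold tongue.

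In this paper, we prove that it can in an infinite chain with weak linear coupling, and that a tongue opens at every rational resonance. Seen from a frame that moves with the signal, the noise is a frozen random medium, and the main resonance resembles the pinning of a charge-density wave [12]. We borrow the no-passing rule [13] and the use of hull functions [4] from that field. The closest rigorous work we know is by Dirr, Dondl and Scheutzow [14], who prove the pinning of interfaces by joining local supersolutions through minima, a device we also use. Their result concerns zero velocity and relies on the percolation of independent obstacles. Our medium is periodic in the phase, and we need locking at every rational velocity. To our knowledge, such locking by white noise has not been shown before.

## Mathematical framework

We consider phases $\theta_n\in\mathbb R$, $n\in\mathbb Z$, which evolve according to

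$$
d\theta_n=\big[\omega+K(\theta_{n+1}-2\theta_n+\theta_{n-1})\big]dt+\sigma Z(\theta_n)\circ dW(t-n\tau), \tag{1}
$$

where $W$ is a single two-sided Brownian motion. The coupling acts on unwrapped phases, as in the phase diffusion equation [2], and differs from the pulse coupling used as the example in Ref. [11]. The phase sensitivity $Z$ is smooth and $2\pi$-periodic, and for some $z\in(0,2\pi]$ it satisfies

$$
Z(0)=0,\qquad Z>0\ \text{on }(0,z),\qquad Z<0\ \text{on }(z,2\pi). \tag{2}
$$

This includes the type-I form $1-\cos\theta$ of Ref. [11] and the type-II form $\sin\theta$. We write $\zeta=z-2\pi$.

The chain starts with phase lag $q$, meaning that $\beta=\sup_n|\theta_n(0)+qn|$ is finite. The parameters range over

$$
\mathcal P=\{(\omega,K,\sigma,\tau,q):\ \omega,\sigma,\tau>0,\ \ q\in\mathbb R,\ \ 0<100K<\min(\omega,1/\tau)\}. \tag{3}
$$

In the proofs we set $\tau=1$, which amounts to replacing $(\omega,K,\sigma)$ by $(\omega\tau,K\tau,\sigma\sqrt\tau)$. Brackets denote expectation.

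Through its neighbor, each oscillator feels input that it has not yet received itself. We therefore read Eq. (1) in the pathwise Stratonovich sense of Doss and Sussmann [15]. Let $\phi_a$ be the flow of the vector field $Z$. A path $x(s)$ *has drift* $F(s)$ if $y(s)=\phi_{-\sigma W(s)}(x(s))$ is absolutely continuous and

$$
\dot y=F/\phi'_{\sigma W(s)}(y). \tag{4}
$$

Equation (1) says that $s\mapsto\theta_n(s+n)$ has the square bracket as its drift. By a *solution* we mean one with initial lag $q$ that grows at most polynomially in $n$ on bounded time intervals. Solutions exist (see Appendix), and our statements hold for all of them simultaneously.

Equation (4) has two consequences. First, a constant path in $2\pi\mathbb Z$ has drift zero, and a path with nonnegative drift cannot cross $2\pi\mathbb Z$ downward, so it never loses $2\pi$.

Second, the drift controls the displacement. Fix $\alpha\in(0,\frac12]$ and $\bar\sigma\ge\sigma$, and take $\delta>0$ with $\delta\|Z\|_\infty\le\alpha$ and $e^{\delta\|Z'\|_\infty}\le1+\alpha$. Let $N_j$ be the least positive integer such that $\bar\sigma|W(s)-W(s')|\le\delta$ whenever $s,s'\in I_j=[j,j+1]$ and $|s-s'|\le1/N_j$. Cutting $[s,s']\subset I_j$ into $N_j$ equal parts, and using Eq. (4) with $W$ reset to zero at the start of each, gives

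$$
\Big|x(s')-x(s)-\int_s^{s'}F\Big|\le\alpha\Big(\int_s^{s'}|F|+N_j\Big),\qquad \operatorname*{osc}_{I_j}x\le2\sup_{I_j}|F|+N_j. \tag{5}
$$

For a nonnegative sequence we write $X_j^*=\sup_l2^{-|j-l|}X_l$, so that $X^*_{j\pm1}\le2X^*_j$. The $N_j$ are i.i.d. with finite mean, because the $\frac13$-Hölder norm of $W$ on $I_j$ has all moments. Hence $\langle N_0^*\rangle<\infty$ and $N_j^*=o(|j|)$ almost surely. Moreover, $\langle N_0^*\rangle\to1$ as $\bar\sigma\to0$.

We next pass to the time $s=t-n$ in which all oscillators receive the same input, as in the time-shifted phase difference of Ref. [11]. Fix a rational $r=k/m$ with $m\ge1$ and put

$$p=q+2\pi r .$$

Adding $2\pi n$ to $\theta_n$ is a symmetry that replaces $(q,r)$ by $(q-2\pi,r+1)$, so we may assume $0\le k<m$.

A *profile* is a family of locally bounded Borel functions $Y_i(s)$, $i\in\mathbb Z$, with $Y_{i+m}=Y_i+2\pi$. It is *ordered* if it is nondecreasing in $i$. The phases $\theta_n(t)=Y_{kn}(t-n)$ obey Eq. (1) if each $Y_i$ has drift

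$$
F_i[Y](s)=\omega+K\big(Y_{i+k}(s-1)-2Y_i(s)+Y_{i-k}(s+1)\big). \tag{6}
$$

Their deviation from the clock $pt-qn$ is $\Delta_{kn}(t-n)$, where $\Delta_i(s)=Y_i(s)-2\pi i/m-ps$. If $Y$ is ordered at time $s$, then for some $|\chi|\le2\pi$,

$$
F_i[Y](s)-\omega=K\big[Y_{i+k}(s-1)-Y_{i+k}(s)+Y_{i-k}(s+1)-Y_{i-k}(s)+\chi\big]. \tag{7}
$$

A *response* to $Y$ is a path $x_i$ with drift $\omega+K(Y_{i+k}(s-1)-2x_i+Y_{i-k}(s+1))$. By Eq. (4) it solves a scalar, locally Lipschitz ordinary differential equation. It is therefore strictly increasing in its initial value and nondecreasing in $Y$ and $\omega$. On compact intervals it depends continuously on the parameters, on $W$ in the uniform norm, and on $Y$ under bounded $L^1$ convergence.

We call $Y$ an *upper barrier* on an interval if every response started from $Y_i(s_0)$ at a time $s_0$ in the interval stays at or below $Y_i$ for the rest of it. A left-continuous profile has this property if its jumps are isolated and upward and its drift between them is at least $F[Y]$. Barriers on adjacent closed intervals concatenate, and a locally bounded infimum of countably many upper barriers is an upper barrier. *Lower barriers* are defined symmetrically.

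## Results

We call a random function $R(s)\ge0$ *tame* if $R(s)=o(|s|)$ almost surely and $\sup_s\mathbb P(R(s)>x)\to0$ as $x\to\infty$. Both theorems assume Eq. (2).

**Theorem 1.** *There is a continuous nonrandom function $\Omega\ge0$ on $\mathcal P$ such that, at each point of $\mathcal P$, almost surely $\theta_n(t)/t\to\Omega$ for every solution and every $n$. It is $2\pi$-periodic in $q$, nondecreasing and unbounded in $\omega$, and tends to $\omega$ as $K,\sigma\to0$.*

We define the winding number by $\rho=(\Omega\tau-q)/2\pi$.

**Theorem 2.** *For every rational $r=k/m$ there is a nonempty open set $\mathcal T_r\subset\mathcal P$ that meets every continuous curve in $\mathcal P$ from $\{\rho<r\}$ to $\{\rho>r\}$. At each point of $\mathcal T_r$ the following hold.*

*(i) The frequency is locked: $\Omega=(q+2\pi r)/\tau$.*

*(ii) There is a tame $R$ such that almost surely every solution satisfies*

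$$
|\theta_n(t)-\Omega t+qn|\le\beta+R(t-n\tau)\qquad\text{for all } n\in\mathbb Z,\ t\ge0. \tag{8}
$$

*(iii) Almost surely Eq. (1) has a trajectory, defined for all real $t$, that stays within $R(t-n\tau)$ of $\Omega t-qn$ and satisfies $\theta_{n+m}(t+m\tau)=\theta_n(t)+2\pi k$.*

Along any curve on which $\rho$ is not constant, it is therefore a devil's staircase. It is continuous, has a step at every rational strictly between its extreme values, and is locally constant on a dense open set.

Three cases illustrate this. If only $q$ varies, then $\Omega$ is bounded and $\rho$ takes every real value, so all tongues are met however weak the noise and the coupling. If the oscillators start in phase and $\omega$ increases, then $\Omega$ pauses at every rational multiple of $2\pi/\tau$ that it passes. Finally, let $q>0$ and scan $\tau$ across the matching value $q/\omega$, the analogue of the resonance in Ref. [11]. For small $K$ and $\sigma$ the winding number changes sign, so $\Omega=q/\tau$ on a whole interval of shifts.

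Both the coupling and the shift are needed. With $K=0$, or with $\tau=0$ and equal phases, Eq. (1) reduces to one noisy oscillator. Its passage times between successive multiples of $2\pi$ are i.i.d., nondegenerate and strictly decreasing in $\omega$. Its frequency thus has no plateau, and its phase diffuses.

The theorems follow from a local alternative. We say that $(\mathrm U_r)$ holds at a parameter point if almost surely there is a countable family of upper barriers on $\mathbb R$ with two properties. The deviation $\Delta$ of each is nonnegative and grows at least linearly as $|s|\to\infty$, and the pointwise infimum of these deviations is bounded by a tame $R$. Property $(\mathrm L_r)$ is the same statement for lower barriers and $-\Delta$. By Lemma 1 of the Appendix, $(\mathrm U_r)$ implies the upper half of Eq. (8) with $p$ in place of $\Omega$ and $R+2\pi$ in place of $R$. Likewise $(\mathrm L_r)$ implies the lower half.

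**Proposition.** *Every parameter point with $p>-2\pi$ has a neighborhood on which $(\mathrm U_r)$ holds throughout or $(\mathrm L_r)$ holds throughout. At the point itself, $(\mathrm U_r)$ holds if $p>\omega+\Lambda$, and $(\mathrm L_r)$ holds if $p\le0$ or $p<\omega-\Lambda$. Here $\alpha\in(0,\frac12]$ is arbitrary, $\bar\sigma=2\sigma$, and*

$$
\Lambda=\alpha(\omega+\langle N_0\rangle)+K(3\pi+18\omega+12\langle N_0^*\rangle).
$$

The mechanism is as follows. A strong input pulse rounds a phase to a multiple of $2\pi$. The rounded phase acts on the next oscillator just before the same pulse reaches it, and this feedback makes a suitably spaced pair of pulses bistable. White noise contains approximate copies of long trains of such pulses with positive density. They let us build an upper barrier that rises more slowly than a lower one, so that the two alternatives overlap. The details are in the Appendix.

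*Proof of Theorem 1.* Fix the parameters. The values $p>-2\pi$ with rational $r$ form a countable dense subset of $(-2\pi,\infty)$. Property $(\mathrm U_r)$ gives $\limsup\theta_n(t)/t\le p$, and $(\mathrm L_r)$ gives $\liminf\theta_n(t)/t\ge p$. Let $\Omega$ be the infimum of those $p$ for which $(\mathrm U_r)$ holds. By the Proposition, $\theta_n(t)/t\to\Omega$, $\Omega\ge0$ and $|\Omega-\omega|\le\Lambda$.

Taking $\alpha=\frac12$ gives $\Omega\ge0.3\,\omega-\mathrm{const}$, so $\Omega$ is unbounded. Letting $K,\sigma\to0$ and then $\alpha\to0$ gives $\Omega\to\omega$. Upper barriers remain so when $\omega$ decreases, which gives monotonicity, and periodicity follows from the symmetry above.

If $\Omega<p$ at a point, then $(\mathrm L_r)$ fails there, so $(\mathrm U_r)$ holds nearby and $\Omega\le q+2\pi r$ nearby. The case $\Omega>p$ is symmetric. This proves continuity. ∎

*Proof of Theorem 2.* Let $\mathcal U$ and $\mathcal L$ be the interiors of the sets where $(\mathrm U_r)$ and $(\mathrm L_r)$ hold, and put $\mathcal T_r=\mathcal U\cap\mathcal L$. Statements (i) and (ii) follow at once.

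Take a curve from $\{\Omega<p\}$ to $\{\Omega>p\}$. Such curves exist, as varying $q$ shows. Since $\Omega\ge0$, we may stop the curve if $p$ reaches $-\pi$. It is then covered by $\mathcal U\cup\mathcal L$, starts outside $\mathcal L$ and ends outside $\mathcal U$. By connectedness it meets $\mathcal T_r$.

For (iii), let $\overline Y$ be the infimum of the upper barriers and $\underline Y\le\overline Y$ the supremum of the lower ones. Start from $\underline Y$ and repeatedly replace the profile on $[-l,l]$ by the response to it with initial value $\underline Y(-l)$. The iterates increase and stay below $\overline Y$, so they converge to a profile with drift (6) on $[-l,l]$. These drifts are locally bounded uniformly in $l$. By Eq. (4) and the Arzelà–Ascoli theorem, a subsequence converges to a profile $Y$ with drift (6) on $\mathbb R$ and $|\Delta|\le R$. The required trajectory is $\theta_n(t)=Y_{kn}(t-n)$. ∎

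## Summary

We have shown that time-shifted white noise locks the frequency of an infinite chain of phase oscillators with weak linear coupling. Every rational resonance between the shift and the phase lag opens into a tongue, inside which the chain keeps time without phase diffusion. The construction relies on very rare inputs and gives no useful lower bound on the widths of the tongues, which may be extremely small. We have not treated finite chains, or periodic couplings that let neighbors slip and so change $q$. The time for which the locking survives in those settings remains to be determined.

## Appendix

Inequalities between profiles hold for every index. We put $E_i=2\pi\lfloor i/m\rfloor$ and $E^d_i=E_{i+d}$, and we use $100K<\min(\omega,1)$ throughout.

**Lemma 1 (comparison).** *Almost surely solutions exist, and the following holds for each of them. If $Y$ is an upper barrier on $\mathbb R$ whose deviation is nonnegative and grows at least linearly, then $\theta_n(t)\le Y_{kn}(t-n)+\beta+2\pi$. The symmetric statement holds for lower barriers.*

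*Proof.* Let $X_n(T)=\sup_{t\le T}|\theta_n(t)+qn|$ for integers $T\ge0$. Polynomial growth makes $X_n^*(T)$ finite, and Eq. (5) gives

$$(1-12K)X_n^*(T+1)\le X_n^*(T)+2\omega+N^*_{T-n}.$$

Hence $X_n(T)=o(|n|)$. The same bound holds for the finite systems in which all sufficiently distant oscillators are frozen. Their drifts are thus bounded at each site, uniformly in the truncation, and Arzelà–Ascoli gives existence.

Put $\bar\theta_n(t)=Y_{kn}(t-n)+2\pi\lceil\beta/2\pi\rceil$. Then $\theta_n(0)\le\bar\theta_n(0)$ for all $n$. By linear growth, $\theta_n\le\bar\theta_n$ on $[0,T]$ outside a finite set of sites.

For $n$ in this set, let $V_n\le\bar\theta_n$ be the response started from $\bar\theta_n(0)$. Let $y_n$ and $\bar y_n$ be the variables (4) of $\theta_n$ and $V_n$. Since $(\theta_n-\bar\theta_n)^+\le C(y_n-\bar y_n)^+$, the finite sum $S=\sum_n(y_n-\bar y_n)^+$ satisfies $\dot S\le C'S$ and $S(0)=0$. So $S=0$. ∎

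**Lemma 2 (a bistable gap).** *There are $\ell\ge2$ and an integer $c\ge0$ such that, for both $d=c$ and $d=c+1$, there is an ordered profile $u^d$ with the following properties. It equals $E$ on $[-1,0]$ and $E^d$ on $(\ell,\ell+1]$. On $[0,\ell]$ it is absolutely continuous, with $\dot u^d=F[u^d]$ and $|\dot u^d|\le2\omega$. Finally,*

$$
E^d+\zeta<u^d(\ell)<E^d+z. \tag{A1}
$$

*Proof.* Let $\nu(t)$ be a random walk started at $0$ that jumps by $\pm1$, each at rate $K$. For $s\in(0,\ell]$, let $T$ be the exit time of $s-t-\nu(t)$ from $(0,\ell]$. It has exponential tails, since any jump-free period of length $\ell$ forces an exit. Writing $\nu=\nu(T)$ and distinguishing the two sides of exit, define

$$
u^d_i(s)=\omega\langle T\rangle+\langle E_{i+k\nu};\text{left}\rangle+\langle E_{i+d+k\nu};\text{right}\rangle .
$$

This profile is ordered, and conditioning on the first jump shows that it solves the equation with the stated boundary values.

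Now take $s=\ell$ and put

$$
h_d(\ell)=u^d_{-d-1}(\ell)=\omega\langle T\rangle+\langle E_{k\nu-1-d};\text{left}\rangle+\langle E_{k\nu-1};\text{right}\rangle .
$$

This is nonincreasing in $d$, and

$$
u^d_{-d}(\ell)=h_{d-1}(\ell)+2\pi\,\mathbb P(\text{right},\ m\mid k\nu)\ge h_{d-1}(\ell)+\gamma ,
$$

with $\gamma>0$ independent of $\ell\ge2$. Indeed, the exit is to the right with $\nu=-m$ if the first $m$ jumps are negative, the $j$th occurs in $(j,j+\frac14)$ for $j<m$, and the $m$th occurs in $(m-\frac12,m)$.

Because $u^d$ is ordered, Eq. (A1) is equivalent to $u^d_{-d-1}(\ell)<\zeta<u^d_{-d}(\ell)$. It therefore holds for both $d=c$ and $d=c+1$ as soon as $h_c(\ell)=\zeta-\gamma/2$.

We arrange this by the intermediate value theorem. Since $h_{d+m}=h_d-2\pi\mathbb P(\text{left})$, we can fix $c\ge0$ with $h_c(2)<\zeta-\gamma$. The function $h_c$ is continuous by dominated convergence, as $t+\nu(t)$ almost surely does not jump from or to a given level $\ell$. Optional stopping gives $\langle\nu\rangle=0$, so $h_c\ge\omega\langle T\rangle-\mathrm{const}$.

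As $\ell\to\infty$, $T$ increases to the first time $T_\infty$ at which $t+\nu(t)<0$. Its mean is infinite, since otherwise optional stopping would give $\langle T_\infty\rangle=\langle T_\infty+\nu(T_\infty)\rangle<0$. Hence $h_c(\ell)\to\infty$, and the required $\ell$ exists.

By Eq. (A1) the jump of $u^d$ at $\ell$ is at most $2\pi$. Equation (7) then gives $\sup|\dot u^d|\le\omega+K(4\pi+2\sup|\dot u^d|)$, so $|\dot u^d|\le2\omega$. ∎

*Choice of constants.* Fix a point $\lambda_0=(\omega_0,K_0,\sigma_0)$ and a lag $q_0$ with $p_0=q_0+2\pi r>-2\pi$. Fix $\alpha$, put $\bar\sigma=2\sigma_0$, and take $\ell$, $c$, $u^d$ from Lemma 2 at $\lambda_0$. We consider only parameters $\lambda=(\omega,K,\sigma)$ allowed by Eq. (3) with $|\omega-\omega_0|<\omega_0/10$ and $\sigma<\bar\sigma$. Choose $B$ with $\mathbb P(N_0^*\le B)>0$, and set

$$
f=4(\omega_0+|p_0|+1),\qquad H_+=2\pi+3f+3B,\qquad H_-=2\pi+2\omega_0+2\le H_+ .
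$$

Choose $0<\eta<\min(1,z)$ so that Eq. (A1) holds with margin $3\eta$ on each side for both values of $d$.

The *pulse train* $w_A$ is the continuous function with $w_A(0)=0$ that has slope $-A$ on the pulses $(-1,0]+(\ell+1)\mathbb Z$ and slope zero on the gaps between them. On a pulse, let $v^+$ be the path with drift $H_+$ started from $z-\eta$, and let $v^-$ be the path with drift $\omega_0/2$ started from $\zeta+\eta$. Both are driven by the actual input on that pulse.

**Lemma 3 (barriers along a pulse train).** *There are $A$, $\varepsilon>0$ and a neighborhood of $\lambda_0$ with the following property. Suppose that $W$ is, up to a constant, within $\varepsilon$ of a translate of $w_A$ on a stretch of any length that begins and ends with a pulse.*

*(a) On each pulse $|v^\pm|<2\pi$, and $|v^\pm|<1$ at its end.*

*(b) Let a profile equal $E^d+v^+$ on a pulse and have no downward jump at its start. If it is at most $E^d+H_+$ on the two adjacent unit intervals, it is an upper barrier on that pulse. The symmetric statement holds for $E^d+v^-$ with the lower bound $E^d-H_-$. We call $E^d$ the level of the pulse.*

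*(c) There are profiles $Y^\pm$ of the form $E^d+v^\pm$ on the pulses, where $d$ increases from one pulse to the next by $c$ for $Y^+$ and by $c+1$ for $Y^-$. Between the first and last pulses, $Y^+$ is an upper barrier and $Y^-$ a lower barrier. All jumps of $Y^+$ are upward and all jumps of $Y^-$ are downward. On gaps they stay within a fixed distance of the adjacent levels, and within $H_-$ of the level on the unit intervals next to a pulse.*

*Proof.* Consider the gap $[0,\ell]$ and a number $t_0\in[0,1)$. Define an envelope equal to $u^c+2\eta$ on the gap. On each of the two adjacent pulses, with levels $E$ and $E^c$, let it be the level plus $2\pi$ during the initial time $t_0$ and the level plus $\eta$ afterwards. Let $V$ be the response to this envelope started from $E+\eta$.

For $t_0=0$, $W=0$ and $\lambda=\lambda_0$, strict monotonicity gives $u^c<V<u^c+2\eta$ on $[0,\ell]$. By continuity this persists for some fixed $t_0>0$, and then for small $\varepsilon$ and $\lambda$ near $\lambda_0$. The mirror construction gives a response started from $E-\eta$ that lies between $u^{c+1}-2\eta$ and $u^{c+1}$.

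For $W=w_A$ and $\sigma=\sigma_0$, each $v^\pm$ solves $\dot v=\mathrm{const}-\sigma_0AZ(v)$ with a positive constant. It starts in $(\zeta,z)$, where $Z(v)$ has the sign of $v$. For large $A$ it therefore moves monotonically into $[-\eta/2,\eta/2]$ within time $t_0$ and stays there. After reducing $\varepsilon$ and the neighborhood, we have $|v^\pm|<2\pi$ throughout the pulse and $|v^\pm|<\eta$ after time $t_0$. This proves (a).

In the two cases of (b), Eq. (7) gives respectively

$$F\le\omega+K(6\pi+2H_+)\le H_+,\qquad F\ge\omega-K(6\pi+2H_-)\ge0.64\,\omega-0.04\,\omega_0\ge\omega_0/2 .$$

These are the required inequalities with the drifts of $v^\pm$.

For (c), define $Y^+$ on each gap to be $V$, with its index shifted according to the level. Then $Y^+$ lies below the envelope, so its drift on the gap is at least $F[Y^+]$. It jumps upward on entering a gap because $v^+<\eta$, and on leaving it because of the margin in Eq. (A1). The distance bounds follow from $|\dot u^c|\le2\omega_0$ and Eq. (A1), and (b) then covers the interior pulses. The construction of $Y^-$ is symmetric. ∎

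*Blocks.* We may decrease $\varepsilon$ freely, and we require $4\bar\sigma\varepsilon\le\delta$. For a large integer $g$, put $G=2mg$ and $L=\lceil G(\ell+1)\rceil+1$. Call $a\in L\mathbb Z$ a *mark* if

$$
\sup_{-L\le s\le0}|W(a+s)-W(a)-w_A(s)|\le\varepsilon,\qquad N_{a+j},\,N_{a-L-1-j}\le2^jB\quad(j\ge0).
$$

The three conditions concern disjoint increments and each has positive probability. Thus $\mu=\mathbb P(0\text{ is a mark})$ is positive, and by ergodicity the marks have positive density in both directions. Also $\mu\to0$ as $\varepsilon\to0$.

Consecutive marks $a<a'$ delimit a *block*. Put $b=a'-1$ and $e=a'-G(\ell+1)\ge a+1$. The block is preceded by the pulse $(a-1,a]$, and it ends with a train whose first pulse is $(e-1,e]$ and whose last is $(b,a']$. For $a\le j<b$ let $M_j=\max_{a\le l<b}2^{-|j-l|}N_l$. The definition of a mark gives

$$
N_j\le M_j\le N_j^*,\qquad M_a\le B,\qquad M_j\le M:=\max(B,\lceil2\bar\sigma A/\delta\rceil)\ \text{ for }j\ge a'-L. \tag{A2}
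$$

The constant $M$ does not depend on $g$.

For a profile $U$ that is continuous on $[a,b]$, let $D_j=\max_i\operatorname{osc}_{I_j}U_i$ for $a\le j<b$, and let $D_j=0$ otherwise. Let $J=\max_i|U_i(b+)-U_i(b)|$. The next lemma provides an exact profile whose rise along the train is about halfway between those of $Y^+$ and $Y^-$.

**Lemma 4.** *Let $g$ be sufficiently large, independently of $\varepsilon$. Each block then has an integer $\kappa\ge1$ and an ordered profile $U\ge E$, equal to $E$ on $[a-1,a]$ and to $E+2\pi\kappa$ on $(b,a']$, which has drift $F[U]$ on $[a,b]$ at $\lambda_0$. Moreover,*

$$
U\le E+3\omega_0+2B+1\quad\text{on }[a,a+1], \tag{A3}
$$

$$
|U-E-2\pi\kappa+2\pi g(2c+1)|\le2\pi g-6\pi\quad\text{on }[e-1,e], \tag{A4}
$$

$$
J\le C,\qquad \sum_jD_j\le C+\sum_{a\le j<b}(3\omega_0+2N_j^*), \tag{A5}
$$

*where $C$ is independent of the block and of $\varepsilon$.*

*Proof.* We work at $\lambda_0$. For any $\kappa\ge0$, impose the stated boundary values, start from $E$ on $[a,b]$, and iterate the response with initial value $E$. The starting profile has drift $0<\omega-2\pi K\le F$. The iterates therefore increase, are ordered, and are nondecreasing in $\kappa$.

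To bound them, fix $\Gamma>0$. Let $P$ have constant drift $f'$ with $P(a)=0$, and choose $\kappa$ with $\Gamma\le2\pi\kappa-P(b)<\Gamma+2\pi$. With these boundary values, Eqs. (5) and (7) give

$$F[E+P]\le\omega+K\big(4\pi+\Gamma+8f'+4\max_{a\le j<b}N_j\big)\le f'$$

for large $f'$. The iterates for this and all smaller $\kappa$ thus stay below $E+P$. Since $\Gamma$ is arbitrary and $P\ge0$, they converge for every $\kappa$ to a profile $U^\kappa$ with drift $F[U^\kappa]$.

Put $x_\kappa=2\pi\kappa-U^\kappa_0(e)$. Then $x_0\le0$ and $x_{\kappa+1}\le x_\kappa+2\pi$. The sequence is unbounded, because the choice above gives $x_\kappa\ge2\pi\kappa-P(e)\ge\Gamma-2\pi$. Take the least $\kappa$ with $x_\kappa\ge2\pi g(2c+1)$ and set $U=U^\kappa$. Then

$$
0\le x_\kappa-2\pi g(2c+1)\le2\pi . \tag{A6}
$$

On $I_j$, Eq. (7) gives

$$
|F[U]-\omega|\le K(2\pi+D_{j-1}+2D_j+D_{j+1}+J\,\mathbf 1_{j=b-1}). \tag{A7}
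$$

Inserting this in Eq. (5) yields $(1-12K)D_j^*\le2\omega+4\pi K+M_j+2KJ\,2^{j+1-b}$, and hence

$$
D_j\le3\omega+2M_j+3KJ\,2^{j+1-b}. \tag{A8}
$$

Since $U$ is ordered, $|U_i-E_i-U_0|\le2\pi$. Summing Eq. (A8) over $j\ge a'-L$ gives

$$J\le2\pi+x_\kappa+L(3\omega+2M)+6KJ.$$

So $J\le C_1g$, with $C_1$ independent of $g$, $\varepsilon$ and the block. Together with Eq. (A8), this proves Eq. (A5).

For $j\le e$, the last term of Eq. (A8) is at most $C_1g2^{-g}$, which is below $1$ for large $g$. Equation (A3) now follows from Eq. (A2). By Eqs. (A2) and (A6), the left side of Eq. (A4) is at most $4\pi+2(3\omega+2M+1)$. This does not depend on $g$, so Eq. (A4) holds for large $g$. ∎

*Four ways to cross a block.* Fix such a $g$. An *upper piece with gain* $\kappa'\in\mathbb Z$ is a profile on $(a-1,a']$ that equals $E+v^+$ on $(a-1,a]$ and $E+2\pi\kappa'+v^+$ on $(b,a']$. It must also be an upper barrier on $[a,b]$, have no downward jump at $b$, and obey the bounds of Lemma 3(b) on $(a,a+1]$ and $(b-1,b]$. By Lemma 3(b), any choice of one upper piece per block joins into an upper barrier on $\mathbb R$ after adding multiples of $2\pi$. Lower pieces are defined symmetrically.

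1. *A slow upper piece, with gain $\kappa$.* Let $V^\pm$ be the response at $\lambda$ to $U\pm2\pi$, started from $E\pm\pi$ at time $a$. Call the block *good* if
$$U-2\pi<V^-<U<V^+<U+2\pi\quad\text{on }[a,b].$$
By strict monotonicity every block is good at $\lambda_0$. By continuity it is good in a neighborhood of $\lambda_0$ that depends on the block.

   On the final train, take $Y^+$ with last level $E+2\pi\kappa$. Its first level is $E+2\pi\kappa-4\pi gc$, so Eq. (A4) gives $U+2\pi\le Y^+$ on $(e-1,e]$. In a good block, put $Y=V^+$ on $(a,e]$ and $Y=\min(V^+,Y^+)$ on $(e,b]$.

   Then $Y\le U+2\pi$ on $(a-1,a']$ and $Y(a)<V^+(a)$, so responses to $Y$ that start on $Y$ stay below $V^+$. Also $Y\le Y^+$ on $(e-1,a']$, so on $[e,b]$ they stay below $Y^+$ as well. Hence $Y$ is an upper barrier on $[a,b]$. The conditions at the two ends follow from Eq. (A3) and Lemma 3(c).

2. *A fast lower piece, with gain $\kappa+1$.* Take $Y^-$ with last level $E+2\pi(\kappa+1)$. Its first level is lower by $4\pi g(c+1)$, so Eq. (A4) gives $U-2\pi\ge Y^-$ on $(e-1,e]$. In a good block, put $Y=V^-$ on $(a,e]$ and $Y=\max(V^-,Y^-)$ on $(e,b]$. The verification is symmetric, with $U\ge E$ in place of Eq. (A3).

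3. *A fast upper piece, in any block.* Let $P(a)=0$ and let $P$ have drift $f_j=f+M_j$ on $I_j$. Put $Y=E+2\pi+P$ on $(a,b]$, and take the least gain $\kappa^+$ with $2\pi\kappa^+\ge2\pi+P(b)$. We have $\operatorname{osc}_{I_j}P\le3f_j$ and $f_{j\pm1}\le2f_j$, so Eq. (7) gives
$$F[Y]\le\omega+K(6\pi+18f_j)\le f_j .$$
Both jumps are upward. The profile exceeds the adjacent level by at most $2\pi+3f_a\le H_+$ on $(a,a+1]$, and by at most $2\pi$ on $(b-1,b]$. By Eq. (5), $P$ gains at least $f/2$ on each $I_j$, so $2\pi\kappa^+\ge f(a'-a)/4$.

4. *A slow lower piece, in any block.* Put $Y=E-2\pi\lceil s-a\rceil$ on $(a,b]$, with gain $-(a'-a)$. All jumps are downward, and the drift is $0<\omega-6\pi K\le F[Y]$. The bounds of Lemma 3(b) hold because $H_-\ge2\pi$.

*Proof of the Proposition.* By Eq. (A5) and the constructions, the gain and $\sup|Y-E|$ of every piece are bounded by a constant times $\sum_{a\le j<a'}N^*_j$, uniformly in $\lambda$. Since the blocks tile the line,

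$$\Big\langle\sum_{0\le j<a'}N_j^*\,;\ 0\text{ is a mark}\Big\rangle=L\langle N_0^*\rangle<\infty .$$

Suppose that pieces are selected by the same rule in every block. Birkhoff's theorem for the shift by $L$ then shows that the resulting barrier has an asymptotic slope,

$$
\lim_{s\to\pm\infty}Y_i(s)/s=(2\pi/L)\,\langle\text{gain};\ 0\text{ is a mark}\rangle .
$$

Define

$$
p_*=(2\pi/L)\langle\kappa;\ 0\text{ is a mark}\rangle>0,\qquad p^*=p_*+2\pi\mu/L>p_* .
$$

Using piece 1 in good blocks and piece 3 elsewhere gives an upper barrier whose slope tends to $p_*$ as $\lambda\to\lambda_0$, by dominated convergence. Likewise, pieces 2 and 4 give a lower barrier whose slope tends to $p^*$. Piece 3 alone gives a slope of at least $f/4>p_0$, and piece 4 alone gives the slope $-2\pi<p_0$.

Suppose that $p_0>p_*$. Throughout a neighborhood of $(\lambda_0,q_0)$ we then have upper barriers with slopes $p_1<p<p_2$. For each mark, use the pieces of the first to its left and those of the second to its right. The deviation $\Delta$ of this barrier grows linearly in both directions. Add a multiple of $2\pi$ so that $0\le\inf\Delta<2\pi$.

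Let $R(s)=\max_i\Delta_i(s)$ for the barrier attached to the first mark $a(s)\ge s$. This function is locally bounded, and its law is invariant under shifts by $L$. Hence

$$\sup_s\mathbb P(R(s)>x)\le\mathbb P\Big(\sup_{[0,L]}R>x\Big)\to0 .$$

Now take $0<\epsilon<\min(p-p_1,p_2-p)$. The two original barriers differ from $p_1s$ and $p_2s$ by at most $\epsilon|s|+C_\epsilon$, and $a(s)-s=o(|s|)$. It follows that $\Delta_i(s)-\Delta_{i'}(s')\le4\epsilon|s|+o(|s|)$, uniformly in $i,i'$ and $s'$. So $R(s)=o(|s|)$ and $R$ is tame. Thus $(\mathrm U_r)$ holds throughout the neighborhood.

If $p_0<p^*$, the same argument with the fast lower barrier on the left and the slow one on the right gives $(\mathrm L_r)$ throughout a neighborhood. This covers $p_0\le0$. Because $p_*<p^*$, at least one of the two cases always occurs.

It remains to locate $p_*$. Sum the first inequality of Eq. (5) for $U_0$ over $[a,b]$, and use Eqs. (A5) and (A7) with $\alpha\le\frac12$. This gives

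$$
|2\pi\kappa-\omega_0(a'-a)|\le C'+\sum_{a\le j<a'}\big[\alpha(\omega_0+N_j)+K_0(3\pi+18\omega_0+12N_j^*)\big],
$$

with $C'$ independent of $\varepsilon$. Averaging over blocks yields $|p_*-\omega_0|\le\Lambda+C'\mu/L$. We can make $\mu$ arbitrarily small by decreasing $\varepsilon$. We may therefore arrange that $p_0>p_*$ when $p_0>\omega_0+\Lambda$, and that $p_0<p^*$ when $p_0<\omega_0-\Lambda$. ∎

## References

[1] A. Pikovsky, M. Rosenblum, and J. Kurths, *Synchronization* (Cambridge University Press, 2001).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[3] A. A. Middleton, O. Biham, P. B. Littlewood, and P. Sibani, Phys. Rev. Lett. **68**, 1586 (1992).

[4] L. M. Floría and J. J. Mazo, Adv. Phys. **45**, 505 (1996).

[5] T. Ohta and H. Tokuda, Phys. Rev. E **72**, 046216 (2005).

[6] J. A. Freund, L. Schimansky-Geier, and P. Hänggi, Chaos **13**, 225 (2003).

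[7] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[8] D. S. Goldobin and A. Pikovsky, Physica A **351**, 126 (2005).

[9] K. Yoshimura, P. Davis, and A. Uchida, arXiv:0705.4520.

[10] A. V. Pimenova, D. S. Goldobin, M. Rosenblum, and A. Pikovsky, Sci. Rep. **6**, 38518 (2016).

[11] E. Bolhasani, Y. Azizi, A. Valizadeh, and M. Perc, *Synchronization of oscillators through time-shifted common inputs*, arXiv:1609.08320.

[12] H. Fukuyama and P. A. Lee, Phys. Rev. B **17**, 535 (1978).

[13] A. A. Middleton, Phys. Rev. Lett. **68**, 670 (1992).

[14] N. Dirr, P. W. Dondl, and M. Scheutzow, Interfaces Free Bound. **13**, 411 (2011); arXiv:0911.4254.

[15] H. Doss, Ann. Inst. H. Poincaré B **13**, 99 (1977); H. J. Sussmann, Ann. Probab. **6**, 19 (1978).
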